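# On the Number of Samples the Decoder Must Read in Distributed Testing for Gaussian Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two terminals hold unlimited i.i.d. pairs of standard jointly Gaussian samples with correlation $\rho_0$ or $\rho_1$. One sends $n$ nats to the other, which must decide between the two values. We let the decoder read only $\kappa n$ of its samples, chosen after the message arrives. We determine the Stein exponent per nat for every $\kappa>0$ and all distinct $\rho_0,\rho_1\in(-1,1)$, for both adaptive and non-adaptive reading. With $o(n)$ reads, no scheme has a better exponent than sending the index of the maximum. If $0<\rho_0<\rho_1$, adaptivity is useless, and no finite $\kappa$ gives the exponent of unrestricted reading. If $0<\rho_1<\rho_0$, adaptivity strictly helps at every $\kappa$. It then attains the unrestricted exponent at an explicit finite $\kappa$, which non-adaptive reading never does.

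## I. INTRODUCTION

In distributed hypothesis testing with side information, an encoder observes $X^k$ and sends a message $W=f(X^k)$, taking at most $e^n$ values, to a decoder that holds $Y^k$. We consider i.i.d. pairs of standard jointly Gaussian variables whose correlation under $\mathcal H_i$ is $\rho_i\in(-1,1)$, with $\rho_0\ne\rho_1$. Changing the sign of $Y$ if necessary, we take $\rho_1\ge0$. Write $N_i=1-\rho_i^2$.

Kochman and Wang [1] let $k$ be unlimited and measured the Stein exponent per nat of communication. They showed that quantization [2], [3] and sending the index of the largest sample [4] both achieve
$$E_{\rm Han}=\frac{(\rho_1-\rho_0)^2}{N_1}.\tag{1}$$
With $\sigma=E_{\rm Han}/N_0$, they also showed that binning [5] raises both to
$$E_{\rm SHA}=\begin{cases}\sigma,&0\le\rho_0<\rho_1,\\ \sigma/(1+\sigma),&\rho_1<\rho_0.\end{cases}\tag{2}$$

These schemes make very different demands on the decoder. Given the index of the maximum, it reads a single sample. Once that index is binned, it reads exponentially many. With quantization and binning at rate $r$ it reads $n/r$ samples, and (2) is obtained as $r\downarrow0$. How many samples must it read to collect the gain from binning?

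We allow the decoder to read at most $q$ entries of $Y^k$. It is *non-adaptive* if their positions are a function of $W$, and *adaptive* if each position may also depend on the values already read. Let $p_{\rm ad}(\epsilon,n,q)$ be the infimum of the error probability under $\mathcal H_1$, over all $k$ and all adaptive schemes whose error probability under $\mathcal H_0$ is at most $\epsilon$. Define
$$E_{\rm ad}(\kappa)=\lim_{\epsilon\downarrow0}\lim_{n\to\infty}-\frac1n\log p_{\rm ad}(\epsilon,n,\lceil\kappa n\rceil),\tag{3}$$
and define $E_{\rm na}(\kappa)$ likewise for non-adaptive schemes. Our results hold whether the inner limit is a lim inf or a lim sup.

If $\rho_0\rho_1\le0$, both exponents equal $E_{\rm Han}$ and one read suffices (Section V-C). Elsewhere we assume that both correlations are positive. For $v>0$ put
$$\bar v=\rho_0^2v+N_0,\qquad D_G(v)=\tfrac12(v-1-\log v),$$
and let $a=a(v)$ be the positive root of $a^2v+aN_1/\rho_1=\bar v$. Define
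$$G(v)=D_G(a/\rho_1)+\frac{(a-\rho_1)^2v}{2N_1},\qquad F(P,v)=\tfrac12E_{\rm Han}(P-v)+G(v),\tag{4}$$
$$R(P,v)=D_G(P)+\frac12\log\frac{P\bar v}{v\bar P}.\tag{5}$$

**Theorem 1.** Let $\rho_0,\rho_1\in(0,1)$, $\kappa>0$ and $r=1/\kappa$. If $\rho_0<\rho_1$, then
$$E_{\rm na}(\kappa)=E_{\rm ad}(\kappa)=\kappa\max F(P,v).\tag{6}$$
If $\rho_1<\rho_0$, then
$$E_{\rm na}(\kappa)=\kappa\max\min\{F(P,v),\ r-R(P,v)+G(P)\},\tag{7}$$
$$E_{\rm ad}(\kappa)=\kappa\max\min\{F(P,v),\ r-R(P,v)+D_G(\bar P)\}.\tag{8}$$
Each maximum is over the compact set where $0<v\le P$ and $R(P,v)\le r$.

The first term of (5) pays for pointing to a block of samples of power $P$. The second pays for describing that block with distortion $v$, using binning. The function $F$ is Han's exponent for such a block, and the other terms in (7) and (8) account for decoding a wrong codeword.

**Theorem 2.** Let $\rho_0,\rho_1\in(0,1)$ be distinct.

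1. No scheme exceeds $E_{\rm SHA}$, however many samples it reads. Both exponents are $E_{\rm SHA}-O(1/\kappa)$ as $\kappa\to\infty$, and
$$E_{\rm Han}\Big(1+\frac\kappa2\log\frac1\kappa\Big)+O(\kappa)\quad\text{as }\kappa\downarrow0.$$
2. If $\rho_0<\rho_1$, then $E_{\rm ad}(\kappa)<E_{\rm SHA}$ for every finite $\kappa$.
3. If $\rho_1<\rho_0$, then $E_{\rm na}(\kappa)<E_{\rm ad}(\kappa)$ for every $\kappa\in(0,\infty)$. Moreover, $E_{\rm ad}(\kappa)=E_{\rm SHA}$ if and only if
$$\kappa\ge\kappa^*=\frac{2\rho_0^2}{(N_0+E_{\rm Han})z^*},\quad\text{where }z^*>0\text{ solves }\ \frac{\log(1+z^*)}{z^*}=1-\frac{E_{\rm Han}}{\rho_0^2}.\tag{9}$$

For example, take $\rho_0=0.9$ and $\rho_1=0.7$. One read gives the exponent $0.078$, and $o(n)$ reads give no more. An adaptive decoder obtains the full exponent $0.292$ from $\kappa^*\approx27.2$ reads per nat. A non-adaptive one needs a number of reads superlinear in $n$.

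The Gaussian upper bounds in [1], [6], [7] do not take a reading budget into account. Paying for side information has been studied in source coding [8], but we know of no earlier treatment of (3). The closest converse is a finite-alphabet bound for a decoder that reads everything: Han's exponent under the constraint $I(U;X|Y)\le r$. It appears in Wu and Watanabe [9, Thm. 5], who credit it to independent work (their reference [7]) based on telescoping. We also telescope, but in the random order in which the decoder reads, and we charge the encoder for the power of the samples read. To evaluate the resulting bound we borrow the dynamic view of the Schrödinger problem (see [10]) and the single-crossing idea of [11].

Section II collects properties of the functions above. Section III gives the schemes, including one in which each decoded codeword tells the decoder where to read next. Section IV proves the matching upper bounds, and Section V compares the exponents.

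## II. PRELIMINARIES: GAUSSIAN CHANGES OF MEASURE

*Kernels.* Let $\phi_s$ be the $\mathcal N(0,s)$ density, let $\phi=\phi_1$, and let $K_i(y|x)=\phi_{N_i}(y-\rho_ix)$. Kernels act on vectors coordinatewise, and $pK$ is the output law of $K$ for the input law $p$. For $a>0$ let $Q_a(y|x)=\phi_{aN_1/\rho_1}(y-ax)$. This variance makes the $xy$ terms cancel in the likelihood ratio:
$$\log\frac{Q_a(y|x)}{K_1(y|x)}=\alpha_ax^2+\beta_ay^2+c_a,\tag{10}$$
$$\alpha_a=\frac{\rho_1(\rho_1-a)}{2N_1},\qquad\beta_a=\frac{a-\rho_1}{2aN_1},\qquad c_a=\frac12\log\frac{\rho_1}a.$$
For $a\le1$ we have $\frac12+\alpha_a>0$, so $\phi(x)e^{-\alpha_ax^2}$ is integrable.

When $a=a(v)$, the kernel $Q_a$ maps $\phi_v$ to $\phi_{\bar v}$, and $G(v)$ is its conditional divergence from $K_1$ under the input $\phi_v$. Hence
$$G(v)=\alpha_av+\beta_a\bar v+c_a,\qquad a=a(v).\tag{11}$$
Note that $a(1)=\rho_1$ and $G(1)=0$.

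*Rescaled parameters.* Put $t=N_0/\rho_0^2$, $\tau=N_1/(\rho_0\rho_1)$ and $b=b(v)=a(v)/\rho_0$. Then
$$b^2v+b\tau=v+t,\qquad b'=\frac{1-b^2}{2bv+\tau}.\tag{12}$$
Thus $b$ lies strictly between $1$ and $t/\tau$, and it moves strictly toward $1$ as $v$ grows. The numbers $b-1$, $t-\tau$ and $\rho_1-\rho_0$ have the same sign.

Factor $Q_a/K_1$ as $(Q_a/Q_{\rho_0})(Q_{\rho_0}/K_1)$ and use $\alpha_{\rho_0}+\rho_0^2\beta_{\rho_0}=E_{\rm Han}/2$. This gives
$$F(P,v)=\tfrac12E_{\rm Han}P+c_*+S(v),\qquad S(v)=D_G(b)+\frac{v(b-1)^2}{2\tau},\tag{13}$$
where $c_*=\beta_{\rho_0}N_0+c_{\rho_0}$. The function $S$ is bounded, because $v(b-1)=(t-b\tau)/(1+b)$. Finally, let
$$C(P,v)=R(P,v)-D_G(\bar P)=\tfrac12N_0(P-1)+\tfrac12\log(\bar v/v),\tag{14}$$
so that the second term in (8) is $r-C$.

**Lemma 1.**

1. We have $\partial_vF=\Lambda(v)\,\partial_vR<0$, where $\Lambda$ is positive and strictly increasing, and $\Lambda(1)=\sigma$.
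2. We have $F\le\sigma C$, with equality exactly when $v=1$. The difference is $O((v-1)^2)$ as $v\to1$.
3. If $\rho_1<\rho_0$, then $G(P)<D_G(\bar P)$ for $P\ne1$.

*Proof.* By (12), $S'=-(b-1)^2/(2b\tau)$. Also $\partial_vR=\partial_vC=-t/(2v(v+t))$. Their ratio is
$$\Lambda(v)=\frac{(b-1)^2v(v+t)}{b\tau t}=\frac{b}{(1+b)^2}\cdot\frac{(t+\tau)^2}{t\tau}-1.$$
It increases as $b$ moves toward $1$, and $b(1)=\rho_1/\rho_0$ gives $\Lambda(1)=\sigma$.

The function $\sigma C-F$ does not depend on $P$ and vanishes at $v=1$. Its derivative has the sign of $\Lambda(v)-\sigma$, which proves part 2.

For part 3, put $x=1-b(P)>0$. By (12) and (13),
$$2\frac{d}{dP}\big[D_G(\bar P)-G(P)\big]=\rho_0^2-E_{\rm Han}-\frac{x(2\tau+xt)}{\tau(\tau-t+xt)}.$$
Since $\tau>t$, the fraction increases with $x$, while $x$ decreases with $P$. So $D_G(\bar P)-G(P)$ is strictly convex. Both of its terms have their minimum, zero, at $P=1$, so it vanishes there together with its derivative. ∎

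## III. INDEX OF A BLOCK AND IMPROVEMENT BY CHAINING

Fix $0<v<P$ with $R=R(P,v)<r$, and write $F=F(P,v)$. It suffices to treat such points. Any other feasible point is a limit of points satisfying these strict inequalities for a slightly larger $r$, and a larger $r$ uses fewer reads.

### A. The Codebook

**Lemma 2.** Fix $0<\delta<r-R$ and $0<\epsilon<1/2$. For all large $\ell$, there are disjoint sets $\mathcal A_1,\dots,\mathcal A_M\subset\mathbb R^\ell$ with union $\mathcal A$, and disjoint sets $\mathcal B_1,\dots,\mathcal B_M\subset\mathbb R^\ell$ with union $\mathcal B$, such that $e^{\ell r}\phi^\ell(\mathcal A)\to\infty$ and the following hold for every $m$ and every $x\in\mathcal A_m$.

- (a) $K_0(\mathcal B_m|x)\ge1-\epsilon$.
- (b) $K_1(\mathcal B_m|x)\le e^{-\ell(F-2\delta)}$. If $\rho_0<\rho_1$, this also holds with $\mathcal B$ in place of $\mathcal B_m$.
- (c) $K_1(\mathcal B\setminus\mathcal B_m|x)\le e^{-\ell(r-R+G(P)-2\delta)}$.
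- (d) Either $M=1$ or $\phi^\ell(\mathcal B)\le e^{-\ell(r-R+D_G(\bar P)-2\delta)}$.

*Proof.* Write $\langle x,y\rangle=\frac1\ell\sum_ix_iy_i$. Let $I=\frac12\log(\bar P/\bar v)$ and $M=\lceil e^{\ell(I+R-r+\delta)}\rceil$. Draw $u_1,\dots,u_M$ independently and uniformly from the sphere $\langle u,u\rangle=P-v$. For a sufficiently small $\eta>0$, let
$$\mathcal A_m^\circ=\{x:\ |\langle x,x\rangle-P|\le\eta,\ |\langle x,u_m\rangle-(P-v)|\le\eta\}.$$
Let $\mathcal B_m$ consist of all $y$ that satisfy
$$|\langle y,y\rangle-\bar P|\le2\eta,\qquad|\langle y,u_m\rangle-\rho_0(P-v)|\le2\eta,\tag{15}$$
$$\langle y,u_{m'}\rangle<\rho_0(P-v)-2\eta\quad\text{for all }m'\ne m.\tag{16}$$
The sets $\mathcal B_m$ are disjoint. Let $\mathcal A_m$ be the set of $x\in\mathcal A_m^\circ$ that satisfy (a) and (c). These sets are disjoint because $\epsilon<1/2$.

Changing measure to $\mathcal N(u_m,v\,\mathrm{Id})$ and to $\mathcal N(\rho_0u_m,\bar v\,\mathrm{Id})$, respectively, gives
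$$\phi^\ell(\mathcal A_m^\circ)\ge e^{-\ell(R+I+O(\eta))},\qquad\phi^\ell(\mathcal B_m)\le e^{-\ell(D_G(\bar P)+I-O(\eta))}.\tag{17}$$
The second bound proves (d).

For (b), let $a=a(v)$. Compare $K_1(\cdot|x)$ with the Gaussian law of mean $\rho_0u_m+a(x-u_m)$ and variance $aN_1/\rho_1$ per coordinate. As in (10), the normalized log-likelihood ratio of this law to $K_1(\cdot|x)$ is an affine function of $\langle x,x\rangle$, $\langle x,u_m\rangle$, $\langle y,y\rangle$ and $\langle y,u_m\rangle$ only. When the first two have their nominal values, the new law gives the last two their nominal values in expectation. So at the nominal values the function equals the normalized divergence between the two laws, which is $F$. It is therefore at least $F-O(\eta)$ on $\mathcal B_m$, which proves the first claim of (b).

The coefficient of $\langle y,u_m\rangle$ in this function has the sign of $\rho_0-a$, which is negative if $\rho_0<\rho_1$. Every $y\in\mathcal B$ has $\langle y,u_m\rangle\le\rho_0(P-v)+2\eta$, so the second claim follows.

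It remains to show that $\mathcal A$ is large. Fix $u_m$ and $x\in\mathcal A_m^\circ$. A spherical cap of angle $\theta<\pi/2$ has probability at most $(\sin\theta)^{\ell-1}$. Hence, for any $y$ satisfying the first condition in (15), the other codewords violate (16) with probability at most
$$(M-1)e^{-\ell(I-O(\eta))}\le e^{-\ell(r-R-\delta-O(\eta))}.$$
Under $K_0(\cdot|x)$, condition (15) holds with probability tending to one. Under $K_1(\cdot|x)$, its first part has probability at most $e^{-\ell(G(P)-O(\eta))}$, by (10) and (11) with $a=a(P)$.

By Markov's inequality, (a) and (c) therefore hold with probability tending to one over the other codewords, uniformly in $x$ and $u_m$. By (17), some codebook has $\phi^\ell(\mathcal A)\ge\frac12e^{-\ell(r-\delta+O(\eta))}$. ∎

### B. Exponent via Index of a Block

Let $\ell=\lfloor n/r\rfloor$. A *pool* is a collection of $\lfloor e^{\ell r}\rfloor-1$ disjoint source blocks of length $\ell$. The non-adaptive scheme uses one pool, and is a block version of the threshold rule in [4].

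- **Encoder:** Send the index of the first $X$-block that lies in $\mathcal A$. If there is none, send a special message.
- **Decoder:** On the special message, declare $\mathcal H_1$. Otherwise read the indicated $Y$-block, and declare $\mathcal H_0$ if and only if it lies in $\mathcal B$.

The special message has vanishing probability, so by (a) the error probability under $\mathcal H_0$ is at most $\epsilon+o(1)$. Parts (b) and (c) bound the error probability under $\mathcal H_1$. Letting $\delta\downarrow0$ shows that (6) and (7) are achievable.

### C. Improvement by Chaining

In that scheme, a decoder that finds a wrong codeword is still looking at the block the encoder selected. We now make such a mistake send it to samples that the encoder never examined.

Fix a number of stages $L$ and let $\ell=\lfloor n/(Lr)\rfloor$. For each $j\le L$ and each string $(m_1,\dots,m_{j-1})\in\{1,\dots,M\}^{j-1}$, set aside a separate pool.

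- **Encoder:** At stage $j$, go to the pool of $(m_1,\dots,m_{j-1})$. Let $w_j$ be the index of its first block in $\mathcal A$, and define $m_j$ by the requirement that this block lie in $\mathcal A_{m_j}$. Send $(w_1,\dots,w_L)$, or a special message if some stage fails.
- **Decoder:** On the special message, declare $\mathcal H_1$. Otherwise, at stage $j$, read block $w_j$ of the pool of $(\hat m_1,\dots,\hat m_{j-1})$. If it is not in $\mathcal B$, declare $\mathcal H_1$. If it is in $\mathcal B_m$, set $\hat m_j=m$ and continue. Declare $\mathcal H_0$ if all $L$ stages are passed.

The scheme uses at most $e^n$ messages and $\kappa n$ reads. By (a), its error probability under $\mathcal H_0$ is at most $L\epsilon+o(1)$, and $\epsilon$ is arbitrary.

Under $\mathcal H_1$, condition on the $X$-samples in the pools that the encoder visited. A stage in the encoder's pool returns $\hat m_j=m_j$ with probability at most $e^{-\ell(F-2\delta)}$, by (b). After the first stage with $\hat m_j\ne m_j$, every pool the decoder uses is one that the encoder did not visit. The blocks read there are independent with law $\phi^\ell$, so by (d) each passes with probability at most $e^{-\ell(r-C-2\delta)}$.

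Summing over the position of the first mistake, or its absence, bounds the error probability by
$$(L+1)\exp\{-\ell(L-1)(\min\{F,r-C\}-2\delta)\}.$$
Letting $n\to\infty$, then $\delta\downarrow0$ and $L\to\infty$, shows that (8) is achievable.

## IV. UPPER BOUNDS

### A. The Value of One Read

Let $h$ denote differential entropy and $J$ Fisher information. For a density $p$ of finite variance and $s,s'>0$, we use de Bruijn's identity and the Blachman–Stam inequality [12]:
$$h(p*\phi_t)-h(p)=\frac12\int_0^tJ(p*\phi_s)\,ds,\qquad J(p*\phi_{s+s'})\le\frac{J(p*\phi_s)}{1+s'J(p*\phi_s)}.\tag{18}$$

**Lemma 3.** Let $(p_0,p_1)$ be a random pair of densities on $\mathbb R$, each bounded by a possibly random multiple of $\phi$. Suppose that $\mathbb ED(p_0\|p_1)$, $P=\mathbb E\int x^2p_0$ and $\mathbb E[h(p_0*\phi_t)-h(p_0)]$ are finite, and write the last as $\frac12\log(1+t/v)$. Then $0<v\le P$, and
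$$\mathbb E[D(p_0\|\phi)-D(p_0K_0\|\phi)]=C(P,v),\tag{19}$$
$$\mathbb E[D(p_0K_0\|p_1K_1)-D(p_0\|p_1)]\le F(P,v).\tag{20}$$

*Proof.* Let $\mathcal J(s)=\mathbb EJ(p_0*\phi_s)$. The Cramér–Rao and Jensen inequalities give $\mathcal J(s)\ge1/(P+s)$, so $v\le P$ by (18). Equation (19) follows from (14) and $h(p_0K_0)=h(p_0*\phi_t)+\log\rho_0$.

*Reduction to additive noise.* Let $g$ be the density proportional to $p_1e^{-\alpha_{\rho_0}x^2}$. Apply (10) with $a=\rho_0$ and rescale the output by $1/\rho_0$. The bracket in (20) becomes
$$D(p_0*\phi_t\|g*\phi_\tau)-D(p_0\|g)+\tfrac12E_{\rm Han}\int x^2p_0+c_*.$$
By (13), it suffices to prove
$$\mathbb E[D(p_0*\phi_t\|g*\phi_\tau)-D(p_0\|g)]\le S(v).\tag{21}$$

*Interpolation.* Put $\omega=\tau+2v(b-1)$, where $b=b(v)$. By (12),
$$t-\omega=\tfrac12(b-1)(\tau+\omega),\qquad\omega^2-\tau^2=4v(t-\omega).\tag{22}$$
Since $\omega+2v>0$ and $(\omega+2v)^2=\tau^2+4v(v+t)$, we have $\omega>0$. Then (22) places $\omega$ strictly between $\tau$ and $t$. For $\lambda\in[0,1]$ let
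$$s(\lambda)=\omega\lambda(1-\lambda)+t\lambda^2.$$

Fix $\eta>0$ and put $f_\lambda=p_0*\phi_{\eta+s(\lambda)}$, $g_\lambda=g*\phi_{\eta+\tau\lambda}$ and $\psi=\partial_x\log(f_\lambda/g_\lambda)$. The heat equation and integration by parts give
$$\frac d{d\lambda}D(f_\lambda\|g_\lambda)=\int f_\lambda\Big[\frac{\tau-\dot s}2\,\psi\,\partial_x\log f_\lambda-\frac\tau2\psi^2\Big]\le\frac{(\tau-\dot s)^2}{8\tau}J(f_\lambda).$$
These operations are justified because $f_\lambda$ has Gaussian decay, while $\log f_\lambda$, $\log g_\lambda$ and their first two $x$-derivatives grow at most polynomially, uniformly in $\lambda$.

Integrate over $\lambda$. Use data processing at $\lambda=0$, the bound $J(f_\lambda)\le J(p_0*\phi_{s(\lambda)})$, and lower semicontinuity at $\lambda=1$ as $\eta\downarrow0$. The left side of (21) is then at most
$$\int_0^1\frac{(\tau-\dot s)^2}{8\tau}\,\mathcal J(s(\lambda))\,d\lambda.\tag{23}$$

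*Comparison with a Gaussian.* Let $e(s)=\mathcal J(s)-1/(v+s)$, so that $\int_0^te=0$. By (18) and Jensen's inequality, $1/\mathcal J(s)-s$ is nondecreasing. Hence there is $s_0\in[0,t)$ with $e\ge0$ on $(0,s_0)$ and $e\le0$ on $(s_0,\infty)$.

Let $\lambda_1$ be the first time at which the quadratic $s(\lambda)$ reaches $t$. On $[\lambda_1,1]$ we have $s\ge t$, and so $e(s)\le0$. On $[0,\lambda_1)$ we have $\dot s>0$. Moreover, $\dot s=\omega+2\lambda(t-\omega)$ moves away from $\tau$, because $\omega$ is between $\tau$ and $t$. Thus
$$\chi=\frac{(\tau-\dot s)^2}{8\tau\dot s}=\frac18\Big(\frac{\dot s}\tau+\frac\tau{\dot s}-2\Big)$$
is an increasing function of $s\in[0,t)$, and
$$\int_0^{\lambda_1}\frac{(\tau-\dot s)^2}{8\tau}\,e(s(\lambda))\,d\lambda=\int_0^t[\chi(s)-\chi(s_0)]\,e(s)\,ds\le0.$$
So replacing $\mathcal J(s)$ by $1/(v+s)$ can only increase (23).

*Evaluation.* By (22), $\dot s^2-\tau^2=2\ddot s(v+s)$. Considering the two signs of $\ddot s$ shows that $\tau+\dot s>0$. Also $\tau+\dot s(1)=b(\tau+\omega)$. Therefore
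$$\int_0^1\frac{(\tau-\dot s)^2}{8\tau(v+s)}\,d\lambda=\int_0^1\Big[\frac{\ddot s}{4\tau}-\frac{\ddot s}{2(\tau+\dot s)}\Big]d\lambda=\frac{t-\omega}{2\tau}-\frac12\log b=S(v).\qquad∎$$

### B. A Bound for $\rho_1<\rho_0$

The next lemma yields the second terms of both (7) and (8).

**Lemma 4.** Let $\rho_1<\rho_0$, $P>0$ and $a=a(P)$. Let $\mu$ be a density on $\mathbb R^d$ bounded by a multiple of $\phi^d$, and let $\nu=\mu K_0$. Then
$$D(\nu\|\mu K_1)\le D(\nu\|\phi_{\bar P}^d)+\alpha_a\int\|x\|^2\mu+\beta_a\int\|y\|^2\nu+dc_a.\tag{24}$$
In particular, the choice $P=1$ gives $D(\nu\|\mu K_1)\le D(\nu\|\phi^d)$.

*Proof.* Here $a<\rho_0$. Let $T$ be the Gaussian kernel with correlation $\sqrt{a/\rho_0}$ that is reversible with respect to $\phi_{\bar P}^d$. Comparing means and variances shows that $Q_a=K_0T^2$.

Let $\tilde\mu=\mu e^{-\alpha_a\|x\|^2}$, which is a finite measure, and let $g=\tilde\mu K_0/\phi_{\bar P}^d$. By (10),
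$$D(\nu\|\mu K_1)=\int\nu\log\frac{\nu}{\tilde\mu K_0}+\int\nu\log\frac g{T^2g}+\beta_a\int\|y\|^2\nu+dc_a.$$
By data processing, the first integral is at most $\int\mu\log(\mu/\tilde\mu)=\alpha_a\int\|x\|^2\mu$. Jensen's inequality and reversibility give
$$\int\frac g{T^2g}\,\phi_{\bar P}^d\le\int g\,T\Big(\frac1{Tg}\Big)\phi_{\bar P}^d=\int\frac{Tg}{Tg}\,\phi_{\bar P}^d=1.$$
By the variational formula for divergence, the second integral is therefore at most $D(\nu\|\phi_{\bar P}^d)$. ∎

### C. Following the Decoder

Adding unused samples and reads if necessary, assume that the decoder reads exactly $q$ distinct positions $i_1,\dots,i_q$. Its view after $j$ reads is $O_j=(W,Y_{i_1},\dots,Y_{i_j})$. Let $\Delta$ be the divergence of the law of $O_q$ under $\mathcal H_0$ from its law under $\mathcal H_1$.

**Lemma 5.** For every adaptive scheme there exist $0<v\le P$ such that $R(P,v)\le n/q$ and $\Delta\le qF(P,v)$. If $\rho_1<\rho_0$, then also $\Delta\le n-qC(P,v)$. If in addition the scheme is non-adaptive, then $\Delta\le n-qR(P,v)+qG(P)$.

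*Proof.* Let $V_j$ consist of $O_j$ and the $k-j$ samples of $X$ at unread positions, listed in order of position. Let $\Xi_j$ be $V_j$ with $Y_{i_j}$ removed. Since $i_j$ is a function of $O_{j-1}$, we have bijections
$$V_{j-1}\leftrightarrow(\Xi_j,X_{i_j}),\qquad V_j\leftrightarrow(\Xi_j,Y_{i_j}).$$
Given $O_{j-1}$, they only permute coordinates, so they preserve $\Gamma=P_W\times\phi^k$. The noise at an unread position is independent of $X^k$ and of the earlier reads. Hence, under $\mathcal H_i$, the variable $Y_{i_j}$ has law $K_i(\cdot|X_{i_j})$ given $V_{j-1}$.

Since $\phi K_i=\phi$, induction on $j$ shows that under either hypothesis $V_j$ has density at most $1/P_W(w)$ with respect to $\Gamma$. So the conditional density $p_{i,j}$ of $X_{i_j}$ given $\Xi_j$ under $\mathcal H_i$ is bounded by a multiple of $\phi$.

Let $\Delta_j=D(P^0_{V_j}\|P^1_{V_j})$ and $I_j=D(P^0_{V_j}\|\Gamma)$, where the superscript indicates the hypothesis. These are finite, with $\Delta_0=0$ and $I_0=H(W)\le n$. With expectations taken under $\mathcal H_0$, the chain rule gives
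$$\Delta_j-\Delta_{j-1}=\mathbb E[D(p_{0,j}K_0\|p_{1,j}K_1)-D(p_{0,j}\|p_{1,j})],$$
$$I_{j-1}-I_j=\mathbb E[D(p_{0,j}\|\phi)-D(p_{0,j}K_0\|\phi)]\ge0.$$
Apply Lemma 3 with $j$ uniform on $\{1,\dots,q\}$. Its finiteness conditions follow from $P\le k$ and the finiteness of $\Delta_j$ and $I_j$. We obtain
$$\Delta\le\Delta_q\le qF(P,v),\qquad I_q\le n-qC(P,v).\tag{25}$$

Under $\mathcal H_0$, the samples read have average power $\bar P$. Hence
$$I_q\ge D(P^0_{O_q}\|P_W\times\phi^q)=qD_G(\bar P)+\zeta,\qquad\zeta=D(P^0_{O_q}\|P_W\times\phi_{\bar P}^q).$$
Together with (25) and (14), this gives
$$0\le\zeta\le n-qR(P,v).\tag{26}$$

Now let $\rho_1<\rho_0$. Apply the case $P=1$ of Lemma 4 to the law of $X^k$ given $W$. It gives
$$\Delta\le D(P^0_{WY^k}\|P^1_{WY^k})\le D(P^0_{WY^k}\|\Gamma).$$
If the decoder went on to read all remaining samples, the last quantity would be $I_k$. Since $I_k\le I_q$, (25) gives $\Delta\le n-qC$.

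If the scheme is non-adaptive, the law of $(X_{i_1},\dots,X_{i_q})$ given $W$ is the same under both hypotheses. The samples read are the output of $K_i$ for this input. Apply Lemma 4 to this law with the value $P$ found above, and average over $W$. By (11), $\Delta\le\zeta+qG(P)$, and (26) completes the proof. ∎

A test with error probabilities at most $\epsilon$ under $\mathcal H_0$ and equal to $p$ under $\mathcal H_1$ satisfies $(1-\epsilon)\log(1/p)\le\Delta+\log2$. For $q=\lceil\kappa n\rceil$ we have $n/q\le r$ and $q/n\to\kappa$. Lemma 5 thus gives the upper bounds in (6)–(8), and Theorem 1 is proved.

*Remark 1.* Shared randomness does not change the exponents, since the divergence bounds hold for each value of the seed.

## V. COMPARISON

### A. Small and Large Budgets

We prove parts 1 and 2 of Theorem 2. For any $q$, including $q=k$, Lemmas 1 and 5 give $\Delta\le\sigma qC\le\sigma n$. If $\rho_1<\rho_0$, they give
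$$\Delta\le\min\{\sigma qC,\ n-qC\}\le\frac{\sigma n}{1+\sigma}.$$
So no scheme exceeds $E_{\rm SHA}$.

As $r\downarrow0$, take $P=1$, so that $R=C$. Choose $v<1$ with $C=r$ if $\rho_0<\rho_1$, and with $C=r/(1+\sigma)$ otherwise. Then $1-v=O(r)$, so $F=\sigma C-O(r^2)$ by Lemma 1. This gives the exponent $E_{\rm SHA}-O(1/\kappa)$.

As $r\to\infty$, let $P_r=2r+\log r+O(1)$ be the larger root of $D_G(P)=r$. Every feasible point has $P\le P_r$, so (13) gives $F\le\frac12E_{\rm Han}P_r+O(1)$. At $v=P=P_r$, each objective in Theorem 1 equals $G(P_r)=\frac12E_{\rm Han}P_r+O(1)$. This proves the expansion as $\kappa\downarrow0$. In particular, $o(n)$ reads give no more than $E_{\rm Han}$, which one read achieves [1].

If $\rho_0<\rho_1$, then $F\le\sigma(R-D_G(\bar P))\le\sigma r$. Equality throughout would require $v=P=1$, where $F=0$. This proves part 2.

### B. Adaptive versus Non-Adaptive Reading

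Let $\rho_1<\rho_0$. By Lemma 1, $\min\{F,r-C\}=\sigma r/(1+\sigma)$ exactly when $v=1$ and $C=r/(1+\sigma)$. This means that $P-1=2r/(N_0+E_{\rm Han})$. The point is feasible if and only if
$$D_G(\bar P)\le r-C=\tfrac12E_{\rm Han}(P-1).$$
With $z=\rho_0^2(P-1)$, the condition reads $\log(1+z)/z\ge1-E_{\rm Han}/\rho_0^2$. The left side decreases from $1$ to $0$. The right side lies in $(0,1)$, because
$$N_1(\rho_0^2-E_{\rm Han})=\rho_1\big(2\rho_0-\rho_1(1+\rho_0^2)\big)>0.$$
So the condition is $z\le z^*$, which is (9).

Suppose now that $E_{\rm na}(\kappa)=E_{\rm ad}(\kappa)$, and let $(P,v)$ maximize (7). By Lemma 1, it also maximizes (8), and the two objectives have the same positive value there. Along a level curve of $R$,
$$\frac{dF}{dP}=\frac12\Big[\sigma N_0-\Lambda(v)\Big(1-\frac{\rho_0^2}{\bar P}\Big)\Big].\tag{27}$$
If $P=1$, then $v<1$ and (27) is positive. Raising $P$ along the curve would then increase both terms in (8). Hence $P\ne1$, and part 3 of Lemma 1 forces
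$$F\le r-R+G(P)<r-C.$$
It follows that $R=r$, since otherwise raising $P$ alone would improve (8). Thus $F(P,v)\le G(P)=F(P,P)$. As $\partial_vF<0$, this gives $v=P$.

At $v=P$, however, (27) has the sign of $1-P$. Moving $P$ slightly toward $1$ along the curve $R=r$ therefore increases $F$. It also lowers $D_G(P)$, which by (5) makes $v<P$. This improves (8), a contradiction. Theorem 2 is proved.

### C. The Case $\rho_0\rho_1\le0$

One read achieves $E_{\rm Han}$ [1], so only an upper bound is needed. Let $I=I(W;Y^k)$ under $\mathcal H_0$. The Gaussian strong data-processing inequality gives $I\le\rho_0^2n$ (see [13]). If $\rho_1=0$, then $\Delta\le I$ and we are done.

Otherwise $\rho_0\le0<\rho_1$. Fix $s>0$ with $\theta=1-\rho_1^2(1+s)>0$. Borell's reverse hypercontractivity [14] states that $\|K_1g\|_{-s}\ge\|g\|_\theta$ for $g\ge0$, with norms taken under $\phi^k$. Take $g_w=\mathbf 1\{W=w\}/P_W(w)$. Under $\mathcal H_1$, the density of $Y^k$ given $W=w$ is $\phi^kK_1g_w$. The variational formula for divergence gives
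$$\Delta\le I-\mathbb E\log K_1g_W(Y^k)\le\Big(1+\frac1s\Big)I+\frac{1-\theta}\theta H(W).$$
With $z=1/(1+s)$, this yields
$$\frac\Delta n\le\inf_{\rho_1^2<z<1}\Big[\frac{\rho_0^2}{1-z}+\frac{\rho_1^2}{z-\rho_1^2}\Big]=\frac{(|\rho_0|+\rho_1)^2}{N_1}=E_{\rm Han}.$$
Hence $E_{\rm na}(\kappa)=E_{\rm ad}(\kappa)=E_{\rm Han}$ for every $\kappa>0$.
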